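# Decentralized Personalized Federated Learning: Paying for the Network Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized federated learning with a Laplacian penalty when solutions are needed for many values of the penalty parameter. One value costs up to $\tilde O(\sqrt{\kappa\chi})$ communication rounds, where $\kappa$ and $\chi$ are the condition numbers of the losses and of the network. We show that, on every network known in advance, $m$ values cost $\tilde O(\sqrt{\kappa}(\sqrt\chi+m))$ rounds, although each node sends only one vector per round. All values together cost $\tilde O(\sqrt\kappa(\sqrt\chi+\varepsilon^{-1/2}))$ rounds at relative accuracy $\varepsilon$. For linear-span methods, both bounds are worst-case optimal up to logarithms. The main tool is a preconditioner for an arbitrary weighted Laplacian, made of localized vectors with polylogarithmic overlap.

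**Keywords:** Federated Learning, Distributed Optimization, Preconditioning, Lower Bounds

## 1 Introduction

In federated learning, $n$ devices with local losses $f_1,\dots,f_n$ train a model together. Personalized formulations [10, 11] give each device its own model and charge for disagreement. Sadiev, Dvinskikh, Beznosikov and Gasnikov [20] measure the disagreement along the edges of the communication network. In the normalization of the extended version [19], their problem is
$$\min_{x=[x_1,\dots,x_n]\in\mathbb R^{nd}}F_\lambda(x)\triangleq f(x)+\frac\lambda2\langle x,Wx\rangle,\qquad f(x)\triangleq\sum_{i=1}^nf_i(x_i).\tag{1}$$

In this work $W$ is the Laplacian of a connected graph $G$ on $n\ge2$ nodes with arbitrary edge weights $w_{ij}>0$. Matrices of size $n\times n$ act on $\mathbb R^{nd}$ blockwise. We write $\lambda_{\max}$ and $\lambda^+_{\min}$ for the largest and the smallest positive eigenvalue of $W$, and $\chi=\lambda_{\max}/\lambda^+_{\min}$.

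**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex. We put $\kappa=L/\mu$.

We call $\lambda$ the *level*. With $\Delta=f(0)-\min f$, a point $x$ is an *$\varepsilon$-solution* at level $\lambda$ if $F_\lambda(x)-\min F_\lambda\le\varepsilon\Delta$. Throughout, $0<\varepsilon\le1/2$. For an upper bound $\Lambda\in[\mu/\lambda_{\max},\infty]$ on the level, define
$$T_1=\min\left\{\sqrt{\frac{\Lambda\lambda_{\max}}\mu},\sqrt{\kappa\chi}\right\},\qquad T_0=\min\left\{\sqrt{\frac{\Lambda\lambda_{\max}}\mu},\sqrt\kappa\right\}.$$
One level $\lambda\le\Lambda$ can be solved with $\tilde O(T_1)$ rounds and $\tilde O(\sqrt\kappa)$ gradients per node, and this is optimal in the worst case ([20] and [19, Theorems 1 and 3]). The smaller quantity $T_0$ is the optimal cost with centralized communication [10]. Here $\tilde O$ hides powers of $\log(nm\kappa\chi/\varepsilon)$, where $m$ is the number of problems solved.

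Problem (1) is rarely solved only once. The level recommended in [20, Theorem 1] involves an unknown Lagrange multiplier, and the experiments there compare several levels. We therefore ask: **must the price of decentralization be paid again for every level?** The difficulty depends on $\lambda$.

* At $\lambda=0$ no communication is needed.
* At $\lambda=\infty$ the weights disappear from the problem. The nodes need only averages, and many averages can follow one another along a spanning tree.
* At intermediate $\lambda$ the solution depends on every weight, so a spanning tree cannot replace the network. The methods of [19, 20] make every node transmit in every round, and $m$ runs take $m$ times as long.

We prove that the answer is no. Any $m$ levels cost $\tilde O(T_1+mT_0)$ rounds, and the whole interval $[0,\Lambda]$ costs $\tilde O(T_1+T_0/\sqrt\varepsilon)$ rounds. Both bounds are tight. The model is that of [19, 21], with one vector per message.

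**Assumption 2.** The memory of each node is a linear subspace, initially $\{0\}$. Between rounds, node $i$ may add to it finitely many gradients or proximal points of $f_i$, evaluated at points of the memory. In one round, each node may broadcast one vector of its memory, and its neighbours add this vector to theirs. The outputs of a node belong to its memory.

Coefficients and schedules that depend only on $W$ and the scalar parameters are computed in advance and are not charged.

To our knowledge, the best earlier bound for $m$ levels is $\tilde O(mT_1)$. With the known grids of about $\varepsilon^{-1/2}$ points for regularization paths [9, 15], it gives $\tilde O(T_1/\sqrt\varepsilon)$ for the interval. Our bounds are smaller by a factor of up to $\sqrt\chi$. For quadratic problems, different levels can share one Krylov space [8], but this does not extend to general losses. Pipelining along trees is standard for consensus problems; see [22] for recent bandwidth-optimal methods. The closest results on Laplacian systems are the inverse chains of [17] and the distributed solvers of [7, 1]. The latter spend $n^{o(1)}(\sqrt n+\operatorname{diam}G)$ rounds, or $n^{o(1)}$ times the shortcut quality of $G$, on each system. Unlike our method, they do not need the weights in advance.

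## 2 Local Preconditioner

Our first goal is to approximate $(I+W)^{-1}$ by an operator that each node helps to apply only a few times.

A *layer of depth $h$* is a family of nonzero vectors $\varphi\in\mathbb R^n$ with pairwise disjoint supports, each support being the vertex set of a rooted tree in $G$ of depth at most $h$.

**Theorem 1.** *Let $W$ be any weighted Laplacian on $G$, and let $A=I+W$, $t\ge1+\max_iW_{ii}$ and $\ell=\ln(20nt)$. There are $K=O(\ell^5)$ layers $\Phi_1,\dots,\Phi_K$ of depth $\ell\sqrt t$ such that*
$$B=\frac1{2K}\sum_{s=1}^K\sum_{\varphi\in\Phi_s}\frac{\varphi\varphi^\top}{\varphi^\top A\varphi}\qquad\text{satisfies}\qquad\frac1{O(\ell^4)}A^{-1}\preceq B\preceq A^{-1}.$$

The form of $B$ is that of the BPX preconditioner for finite elements [4], but no geometry is assumed. As in oblivious routing [6], we reduce the construction to a problem about one metric, here by matrix multiplicative weights [3]. For that metric we use random partitions of unity [12] built from exponential shifts [14]. We multiply the partitions of consecutive scales, as in the $\ell_1$ routing of [18].

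**Lemma 1.** *Let $(\Omega,\operatorname{dist})$ be a finite pseudometric space, $r>0$ and $\ell\ge\ln(10|\Omega|)$. There are random functions $\psi_c:\Omega\to[0,4]$, $c\in\Omega$, with pairwise disjoint supports such that for all $u,v$:*

(a) $\mathbb E\sum_c\psi_c(u)=1$;

(b) $\sum_c|\psi_c(u)-\psi_c(v)|\le80\operatorname{dist}(u,v)/r$;

(c) *if $\psi_c(u)>0$, then $\operatorname{dist}(u,c)\le\ell r$, and $\psi_c(v)>0$ whenever $\operatorname{dist}(u,v)+\operatorname{dist}(v,c)=\operatorname{dist}(u,c)$.*

*Proof.* Take independent standard exponential variables $\xi_c$. The event $\mathcal G=\{\max_c\xi_c\le\ell\}$ has probability at least $0.9$. With $\max\emptyset=-\infty$, put
$$h_c(u)=\xi_c-\frac{\operatorname{dist}(u,c)}r,\qquad g_c(u)=\mathbf 1_{\mathcal G}\min\Big\{1,\big(h_c(u)-\max_{c'\ne c}h_{c'}(u)\big)_+\Big\}.$$
The supports of the $g_c$ are disjoint. For every real $a$ we have $\Pr(\xi_c\ge a+1)\ge e^{-1}\Pr(\xi_c>a)$. Condition on the other variables and sum over $c$. This shows that the largest $h_c(u)$ exceeds all the others by at least $1$ with probability at least $1/e$. Hence $p(u)=\mathbb E\sum_cg_c(u)\ge1/e-0.1>1/4$. Define $\psi_c=g_c/p$, which gives (a).

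Each $g_c$ is $(2/r)$-Lipschitz, and at most two of them are nonzero on $\{u,v\}$. So both $\sum_c|g_c(u)-g_c(v)|$ and $|p(u)-p(v)|$ are at most $4\operatorname{dist}(u,v)/r$. This gives (b) with the constant $4\cdot4+16\cdot4$.

If $g_c(u)>0$ and $u\ne c$, then $h_c(u)>h_u(u)\ge0$, so $\operatorname{dist}(u,c)\le\ell r$. For $v$ as in (c), passing from $u$ to $v$ increases $h_c$ by $\operatorname{dist}(u,v)/r$ and no other $h_{c'}$ by more. Thus $g_c(v)>0$. $\square$

Write $\mathcal E(\varphi)=\varphi^\top A\varphi$.

**Lemma 2.** *There is $\alpha_0=O(\ell^4)$ with the following property. For every $Y\in\mathbb R^{n\times n}$ with $\operatorname{tr}(Y^\top AY)=1$, there is a random layer $\Phi$ of depth $\ell\sqrt t$ such that*
$$\mathbb E\sum_{\varphi\in\Phi}\frac{\|Y^\top A\varphi\|^2}{\mathcal E(\varphi)}\ge\frac1{\alpha_0}.$$

*Proof.* It suffices to find a random layer and random vectors $z_\varphi\in\mathbb R^n$ with
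$$\mathbb E\sum_\varphi\varphi z_\varphi^\top=Y,\qquad\sum_\varphi\|z_\varphi\|^2\mathcal E(\varphi)=O(\ell^4).\tag{2}$$
Indeed, then $1=\mathbb E\sum_\varphi\langle z_\varphi,Y^\top A\varphi\rangle$, and the Cauchy–Schwarz inequality gives the claim.

*Step 1: disjoint supports.* Add a vertex $0$, joined to every node with weight $1$. If $\varphi(0)=0$, then $\mathcal E(\varphi)=\sum w_{uv}(\varphi(u)-\varphi(v))^2$, the sum being over the edges of the extended graph. Let $y_u$ be the rows of $Y$, let $y_0=0$, and put $\operatorname{dist}(u,v)=\|y_u-y_v\|$. Then
$$\sum w_{uv}\operatorname{dist}(u,v)^2=1,\qquad\|y_u\|\le1.\tag{3}$$

Let $J=\lceil\frac12\log_2(nt)\rceil$. For $j=1,\dots,J$, independently, take functions $\psi^j_c$ from Lemma 1 on $\{0,\dots,n\}$ with $r=2^{-j}/\ell$. Give $\psi_c^j$ the label $z^j_c=0$ if $\psi^j_c(0)>0$, and $z^j_c=y_c$ otherwise. For $j=0$ take the single function $1$ with label $0$. By (c) and (3),
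$$\psi^j_c(u)>0\ \Longrightarrow\ \|y_u-z^j_c\|\le2\cdot2^{-j}.\tag{4}$$
Put $y^j_u=\mathbb E\sum_c\psi^j_c(u)z^j_c$. Then $y_u^0=0$, and $\|y_u-y^J_u\|\le2\cdot2^{-J}$ by (a) and (4).

For $j\ge1$, let $\mathcal P_j$ consist of the pairs
$$(\varphi,z)=(\psi^j_c\psi^{j-1}_{c'},\ z^j_c-z^{j-1}_{c'})\quad\text{with }\varphi\ne0,\ z\ne0.$$
These $\varphi$ have disjoint supports. They vanish at $0$, since otherwise both labels would be zero. Independence and (a) give $\mathbb E\sum_{\mathcal P_j}\varphi(u)z=y^j_u-y^{j-1}_u$. By (4) and (b),
$$\|z\|\le6\cdot2^{-j},\qquad\sum_{\mathcal P_j}|\varphi(u)-\varphi(v)|\le480\,\ell\,2^j\operatorname{dist}(u,v).$$
With (3), this yields $\sum_{\mathcal P_j}\|z\|^2\mathcal E(\varphi)=O(\ell^2)$.

Let $\mathcal P_0$ consist of the pairs $(\mathbf 1_{\{u\}},y_u-y_u^J)$, $1\le u\le n$. For this family the same sum is at most $4nt\,4^{-J}\le4$. Now choose $j\in\{0,\dots,J\}$ uniformly, take $\mathcal P_j$, and multiply its vectors $z$ by $J+1=O(\ell)$. The expectations telescope, and (2) holds.

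*Step 2: shallow trees.* Let $(\varphi,z)$ be a chosen pair and $S$ the support of $\varphi$. Apply Lemma 1 to each component of the induced graph $G[S]$, with its own hop distance and $r=\sqrt t$. Extend the resulting functions $\psi_c$ by zero, and replace $(\varphi,z)$ by the pairs $(\varphi\psi_c,z)$ with $\psi_c\neq0$.

By (a), the expectation in (2) is unchanged. By (c), the support of $\varphi\psi_c$ is spanned by a shortest-path tree of depth at most $\ell\sqrt t$ rooted at $c$. So we have obtained a layer.

For an edge $uv$ inside $S$,
$$\sum_c\big(\varphi(u)\psi_c(u)-\varphi(v)\psi_c(v)\big)^2\le32(\varphi(u)-\varphi(v))^2+\frac{2\cdot80^2}t\varphi(v)^2.$$
For any other edge of the extended graph, the left side is at most $16(\varphi(u)-\varphi(v))^2$. Since $W_{vv}\le t$ and $\|\varphi\|^2\le\mathcal E(\varphi)$, summation gives $\sum_c\mathcal E(\varphi\psi_c)=O(\mathcal E(\varphi))$. Hence (2) still holds. $\square$

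*Proof of Theorem 1.* For a layer $\Phi$, put
$$M(\Phi)=\sum_{\varphi\in\Phi}\frac{A^{1/2}\varphi\varphi^\top A^{1/2}}{\mathcal E(\varphi)}.$$
An edge meets at most two supports, so $\mathcal E(\sum a_\varphi\varphi)\le2\sum a_\varphi^2\mathcal E(\varphi)$ for all scalars $a_\varphi$. Therefore $0\preceq M(\Phi)\preceq2I$, which proves $B\preceq A^{-1}$.

We choose the layers one after another. Write $M_s=M(\Phi_s)$ and
$$Z_s=\operatorname{tr}\exp\Big(-\frac12\sum_{r\le s}M_r\Big),\qquad X_s=\frac1{Z_{s-1}}\exp\Big(-\frac12\sum_{r<s}M_r\Big).$$
Lemma 2 with $Y=A^{-1/2}X_s^{1/2}$ gives a random layer with $\mathbb E\operatorname{tr}(X_sM(\Phi))\ge1/\alpha_0$. This trace is at most $2$, so it is at least $1/(2\alpha_0)$ with probability at least $1/(4\alpha_0)$. Let $\Phi_s$ be such a sample.

The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ and the bound $e^{-M_s/2}\preceq I-M_s/4$ give $Z_s\le Z_{s-1}(1-1/(8\alpha_0))$. Since $Z_0=n$, the smallest eigenvalue of $\frac12\sum_{s\le K}M_s$ is at least $K/(8\alpha_0)-\ln n$. For $K=\lceil16\alpha_0\ln n\rceil$ we obtain $B\succeq A^{-1}/(16\alpha_0)$. $\square$

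### 2.1 Pipelined Accelerated Algorithm

For problem (1) we need to precondition $A_\lambda=LI+\lambda W$. Put $B_0=I/L$. For $\lambda>0$, let $\theta=\max\{L,\lambda\lambda^+_{\min}\}$, and let $B$ be given by Theorem 1 for the Laplacian $(\lambda/\theta)W$ with
$$t=1+\min\{\lambda\lambda_{\max}/L,\ \chi\}.$$
Define
$$B_\lambda=\frac BL\quad\text{if }\theta=L,\qquad\qquad B_\lambda=\frac12\Big(\frac B\theta+\frac{\mathbf 1\mathbf 1^\top}{nL}\Big)\quad\text{otherwise}.$$
In the second case, $A_\lambda\preceq\theta I+\lambda W$ everywhere, $\theta I+\lambda W\preceq2A_\lambda$ on $\mathbf 1^\perp$, and $A_\lambda\mathbf 1=L\mathbf 1$. So in both cases
$$\alpha^{-1}A_\lambda^{-1}\preceq B_\lambda\preceq A_\lambda^{-1},\qquad\alpha=O(\log^4(n\chi)).\tag{5}$$

The vector $\mathbf 1$ forms a layer of depth $\operatorname{diam}G=O(\sqrt\chi\log n)$ [5]. To see this bound, take a scaled Chebyshev polynomial $p$ of that degree with $p(0)=1$ and $|p|<1/n$ on $[\lambda^+_{\min},\lambda_{\max}]$. All entries of $p(W)$ are then positive. This layer is used only when $t=1+\chi$. Thus $B_\lambda$ is always built from $O(\log^5(n\chi))$ layers of depth $O(\sqrt t\log(n\chi))$.

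Many layers can be applied together by the random delays of [13].

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_P$ be layers of integer depth $h$, let $a_\varphi$ be known scalars, and let $g^1,\dots,g^P\in\mathbb R^{nd}$, with node $i$ holding the $i$-th blocks. All products $\sum_{\varphi\in\Phi_s}a_\varphi\varphi\varphi^\top g^s$ can be computed in $O((P+h)\log(n(P+h)))$ rounds, with each node sending at most $2P$ vectors.*

*Proof.* One layer takes $2h$ steps. The partial sums of $\varphi(i)g^s_i$ move up each tree, one depth per step, and the total then moves down. Each node transmits at most twice, at different steps.

Delay the layers independently and uniformly by $1,\dots,P$ steps. For a fixed node and step, the number of transmissions is a sum of independent Bernoulli variables with total mean at most $2$. It reaches $k$ with probability at most $2^k/k!$. A union bound over the $n(P+2h)$ pairs gives delays for which all these numbers are below some $k=O(\log(n(P+h)))$. Fix these delays and allot $k$ rounds to each step. $\square$

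---

**Algorithm 1** Pipelined accelerated method

**Input:** problems $F^1,\dots,F^m$ of the form (1) with levels $\lambda_1,\dots,\lambda_m$; number of iterations $N$.

1. Set $x^j_0=y^j_0=0$ for all $j$.
2. For $k=0,\dots,N-1$:
   - compute all $g^j=\nabla F^j(y^j_k)$, using $m$ rounds;
   - compute all $B_{\lambda_j}g^j$ together, by Lemma 3;
   - set $x^j_{k+1}=y^j_k-B_{\lambda_j}g^j$ and $y^j_{k+1}=x^j_{k+1}+\frac{\sqrt{\alpha\kappa}-1}{\sqrt{\alpha\kappa}+1}(x^j_{k+1}-x^j_k)$.

**Output:** $x^1_N,\dots,x^m_N$.

---

## 3 Main Results. Many Levels at Once

We begin with finitely many problems. They may have different losses, as happens in cross-validation.

**Theorem 2.** *Consider $m$ problems (1) on the same network, satisfying Assumption 1, with levels at most $\Lambda$. A method satisfying Assumption 2 finds $\varepsilon$-solutions of all of them in*
$$N^{\mathrm{comm}}=\tilde O(T_1+mT_0)$$
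*rounds. Each node sends $\tilde O(mT_0)$ vectors and computes $N^{\mathrm{loc}}=\tilde O(m\sqrt\kappa)$ gradients.*

*Proof.* **Case 1: $\Lambda\lambda_{\max}\ge L$.** We use Algorithm 1. In the norm defined by $A_\lambda$, the function $F_\lambda$ is $1$-smooth and $\kappa^{-1}$-strongly convex. By (5), in the norm defined by $B_\lambda^{-1}$ it is $1$-smooth and $(\alpha\kappa)^{-1}$-strongly convex. Algorithm 1 runs Nesterov's constant-momentum method in the latter norm, so [16, Section 2.2]
$$F_\lambda(x_N)-\min F_\lambda\le2\big(1-(\alpha\kappa)^{-1/2}\big)^N\big(F_\lambda(0)-\min F_\lambda\big).$$
Since $F_\lambda(0)-\min F_\lambda\le\Delta$, it suffices to take $N=\lceil\sqrt{\alpha\kappa}\ln(2/\varepsilon)\rceil$.

One iteration uses $\tilde O(m)$ layers of depth $\tilde O(\sqrt{\min\{\Lambda\lambda_{\max}/L,\chi\}})=\tilde O(T_1/\sqrt\kappa)$. By Lemma 3 it takes $\tilde O(m+T_1/\sqrt\kappa)$ rounds and $\tilde O(m)$ transmissions per node. We multiply by $N=\tilde O(\sqrt\kappa)$ and note that $T_0=\sqrt\kappa$.

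**Case 2: $\Lambda\lambda_{\max}<L$.** Here $T_0=T_1$, so $m$ runs of the single-level method [19, Theorem 3] suffice. $\square$

We now pass to all levels.

**Theorem 3.** *Under Assumption 1, a method satisfying Assumption 2 achieves the following in*
$$N^{\mathrm{comm}}=\tilde O\big(T_1+T_0/\sqrt\varepsilon\big)$$
*rounds. For every finite $\lambda\in[0,\Lambda]$, each node can output its block of an $\varepsilon$-solution at level $\lambda$ with no further communication.*

*Proof.* Put
$$\lambda_-=\frac{\varepsilon\mu}{4\lambda_{\max}},\qquad\lambda_+=\frac{(1+4/\varepsilon)L}{\lambda^+_{\min}},\qquad\delta=\frac{\varepsilon\mu}{4(L+\lambda_+\lambda_{\max})}\le\frac\varepsilon4.$$
Consider the numbers $0$, $\lambda_+$ and $\lambda_-(1+\sqrt\varepsilon/3)^j$, $j\ge0$, and keep those not exceeding $\min\{\Lambda,\lambda_+\}$. There are $O(\varepsilon^{-1/2}\log(\kappa\chi/\varepsilon))$ of them. Theorem 2 gives $\delta$-solutions at all these levels within the stated number of rounds.

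Let $x$ be the $\delta$-solution at a grid level $\lambda'$. Since $F_{\lambda'}(x)\le f(0)+\delta\Delta$, we have
$$f(x)-\min f\le2\Delta,\qquad\lambda'\langle x,Wx\rangle\le4\Delta.\tag{6}$$

**Case 1: $\lambda\le\lambda_-$.** Use $\lambda'=0$. Strong convexity gives $\|x\|\le(1+\sqrt\delta)\sqrt{2\Delta/\mu}$. Hence
$$F_\lambda(x)-\min F_\lambda\le\delta\Delta+\tfrac12\lambda_-\lambda_{\max}\|x\|^2\le\varepsilon\Delta.$$

**Case 2: $\lambda_-<\lambda<\lambda_+$.** Use $\lambda'$ with $\lambda'\le\lambda\le(1+\sqrt\varepsilon/3)\lambda'$. The function $F_\lambda$ is $1$-strongly convex in the norm of $H=\mu I+\lambda W$, and $WH^{-1}W\preceq W/\lambda$. Therefore
$$F_\lambda(x)-\min F_\lambda\le\frac12\|\nabla F_\lambda(x)\|_{H^{-1}}^2\le\frac{\|\nabla F_{\lambda'}(x)\|^2}\mu+\frac{(\lambda-\lambda')^2}\lambda\langle x,Wx\rangle\le\frac{\varepsilon\Delta}2+\frac{4\varepsilon\Delta}9.$$
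The last step uses (6) and $\|\nabla F_{\lambda'}(x)\|^2\le2(L+\lambda'\lambda_{\max})\delta\Delta$.

**Case 3: $\lambda\ge\lambda_+$.** Use $\lambda'=\lambda_+$, and output the point $\bar x$ whose blocks all equal the average of the blocks of $x$. It is computed once, in $2\operatorname{diam}G=\tilde O(T_1)$ rounds, because now $T_1=\sqrt{\kappa\chi}$. By smoothness, Young's inequality and (6),
$$F_\lambda(\bar x)=f(\bar x)\le f(x)+\frac{\lambda_+\lambda^+_{\min}}2\|x-\bar x\|^2+\frac{\varepsilon\|\nabla f(x)\|^2}{8L}\le F_{\lambda_+}(x)+\frac{\varepsilon\Delta}2.$$
Since $\min F_{\lambda_+}\le\min F_\lambda$, the point $\bar x$ is an $\varepsilon$-solution. $\square$

**Remark 1.** After the first level, each further level costs what it would cost with a central server, up to logarithms. For $\Lambda=\infty$ and $\varepsilon\ge1/\chi$, all levels together take $\tilde O(\sqrt{\kappa\chi})$ rounds. This is the worst-case cost of the single non-personalized model [21].

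**Remark 2.** The logarithmic factors are large and have not been optimized. Theorem 1 uses the signs of the entries of a Laplacian. We do not know whether Theorem 2 holds for gossip matrices with positive off-diagonal entries, which [20] also permits.

## 4 Lower Bounds

We show that both terms are necessary on the chain, whose Laplacian is the matrix displayed in the experiments of [20]. As in [16, 21], the hard functions are defined on $\ell_2$; the upper bounds above hold there unchanged.

We start from Nesterov's quadratic, split between two groups of nodes as in [2, 21]. Two more ingredients are needed. The first is a single family of losses in which different levels activate different copies of this quadratic. The second is a proof that linear combinations of messages cannot serve many copies at once.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $G$ be the chain on $n\ge2$ nodes with equal weights, let $\kappa\ge1024$ and let $m\ge1$. There are losses satisfying Assumption 1 and levels $\lambda_1,\dots,\lambda_m\le801L/\lambda^+_{\min}$ such that every method satisfying Assumption 2 needs*
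$$T\ge\frac{\sqrt\kappa}{64}\max\{n,m\}\ge\frac{\sqrt\kappa}{64}\max\{\sqrt\chi,m\}$$
*rounds to output $(c/m^2)$-solutions at all these levels.*

*Proof.* For the chain, $\chi=\cot^2(\pi/2n)\le n^2$, and $v_i=\cos(\pi(i-\frac12)/n)$ defines an eigenvector for $\lambda^+_{\min}$. Let $a=\lceil n/4\rceil$, and let $\mathcal V_1$ and $\mathcal V_2$ be the first and the last $a$ nodes. Their distance is $D=n-2a+1\ge n/4$. On $\mathcal V_1$ we have $v_i\ge\cos(3\pi/8)>1/3$.

*Step 1: the quadratics.* A local model is a pair $(s,u)$, where $s\in\mathbb R$ and $u=(u_0,u_1,\dots)$ is a square-summable sequence in $\mathbb R^m$. Let $R_1$ exchange the entries $(1,2),(3,4),\dots$ and fix entry $0$. Let $R_2$ exchange the entries $(0,1),(2,3),\dots$.

Put $b=L/4$ and $\nu=\mu n/a\le4\mu$. Define $q\in(0,1)$ by $b(1-q)^2=\nu q$, and put $\beta=b(1-q)$ and $\gamma=\nu+2\beta$. Then $1-q\le4/\sqrt\kappa$, and so
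$$1-q^2\le\frac8{\sqrt\kappa}\le\frac14,\qquad\gamma\le3\beta,\qquad\beta^2\le L\mu,\qquad\beta(1-q^2)\le8\mu.\tag{7}$$
Further, put
$$\rho=\frac{\sqrt L}{10^4m},\qquad\sigma=\frac\rho{96\sqrt\beta},\qquad\omega=\frac{\sigma^2}{1-q^2},$$
$$Q_i(u)=\frac\mu2\|u\|^2+\mathbf 1_{i\in\mathcal V_1}\Big(\frac\beta2\|u_0\|^2+\frac b2\langle u,(I-R_1)u\rangle\Big)+\mathbf 1_{i\in\mathcal V_2}\frac b2\langle u,(I-R_2)u\rangle.$$
For $k=1,\dots,m$, let $\tau_k=(m+k)/(1602m)$ and define $\lambda_k$ by $\tau_k=(1+2\lambda_k\lambda^+_{\min}/L)^{-1}$. Then $400L\le\lambda_k\lambda^+_{\min}\le801L$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Let $\mathbf u^k$ minimize, over $n$-tuples $\mathbf u=[\mathbf u_1,\dots,\mathbf u_n]$ of sequences, the quadratic
$$\sum_iQ_i(\mathbf u_i)-\gamma\sigma\sum_{i\in\mathcal V_1}\langle e_k,\mathbf u_{i,0}\rangle+\frac{\lambda_k}2\langle\mathbf u,W\mathbf u\rangle.\tag{8}$$
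Consider the unit vector $\zeta_k=\sqrt{1-q^2}\,(q^je_k)_{j\ge0}$, and let $\bar{\mathbf u}^k$ have all blocks equal to $\sqrt\omega\,\zeta_k$. Let $g$ be the gradient of (8) at $\bar{\mathbf u}^k$. The definitions of $q$ and $\gamma$ give $\sum_ig_i=0$. By (7),
$$\|g_i\|\le\mu\sqrt\omega+\sqrt2\,\beta\sqrt\omega+2\beta\sigma\le5\sqrt{L\mu\omega}.$$
The Hessian $H$ of (8) dominates $\mu I+\lambda_kW$. Hence
$$\|\mathbf u^k-\bar{\mathbf u}^k\|^2\le\frac{\langle g,H^{-1}g\rangle}\mu\le\frac{\|g\|^2}{\mu\lambda_k\lambda^+_{\min}}\le\frac{n\omega}{16}.\tag{9}$$

*Step 2: the losses.* On $\mathbb R^{1+m}$ let $p_k(y)=\langle(0,e_k),y\rangle(1-\|y\|^2)_+^2$. This function is continuously differentiable, vanishes outside the unit ball, and has $\nabla p_k(0)=(0,e_k)$. Inside the ball, $\|\nabla^2p_k(y)\|\le12\|y\|(1-\|y\|^2)+8\|y\|^3\le8$.

Write $z=(\sqrt L\,s,\sqrt\beta\,u_0)$ and $z_{ik}=(\sqrt L\,\tau_kv_i,\sqrt\beta\,\mathbf u^k_{i,0})$. Define
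$$f_i(s,u)=\frac L4(s-v_i)^2+Q_i(u)-\mathbf 1_{i\in\mathcal V_1}\frac{\gamma\sigma\rho}{\sqrt\beta}\sum_{k=1}^mp_k\Big(\frac{z-z_{ik}}\rho\Big).$$
For $i\in\mathcal V_1$, the points $0,z_{i1},\dots,z_{im}$ are at mutual distance at least $\sqrt L/(4806m)>2\rho$. So the $m$ bumps have disjoint supports, which avoid the origin. As a function of $z$, the last term therefore has a Lipschitz gradient with constant $8\gamma\sigma/(\rho\sqrt\beta)\le1/4$.

For these $i$, the variables $(s,u_0)$ are decoupled from the others. The curvature in them lies between $\operatorname{diag}(L/4,(\mu+\frac34\beta)I)$ and $\operatorname{diag}(3L/4,(\mu+\frac54\beta)I)$. All remaining curvatures lie in $[\mu,\mu+L/2]$. Thus Assumption 1 holds. Also $f_i(0)\le L/4$ and $f_i\ge-\rho^2/32\ge-L/4$, so $\Delta\le nL/2$.

The minimizer of $F_{\lambda_k}$ has blocks $(\tau_kv_i,\mathbf u^k_i)$. Indeed, at this point each node of $\mathcal V_1$ is at the centre of its $k$-th bump. The gradient in $s$ vanishes by the definition of $\lambda_k$, and the gradient in $u$ equals that of (8).

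By strong convexity, a $(c/m^2)$-solution lies within squared distance $cn\kappa/m^2$ of this minimizer. By (7), $\omega\ge\rho^2/(8\cdot96^2\mu)$. So for $c=10^{-15}$ this squared distance is at most $n\omega/16$. With (9), the average over the nodes of the $u$-components of the solution is within $\sqrt\omega/2$ of $\sqrt\omega\,\zeta_k$.

Let $\Pi$ be the orthogonal projection onto the span of the $u$-components of all memories after $T$ rounds. We have shown that
$$\|\Pi\zeta_k\|^2\ge\frac34\qquad\text{for }k=1,\dots,m.\tag{10}$$

Let $E$ be the space of sequences supported on entry $0$. The $u$-component of a gradient or proximal point at $(s,u)$ lies in $\operatorname{span}\{u,R_1u\}+E$ on $\mathcal V_1$, in $\operatorname{span}\{u,R_2u\}$ on $\mathcal V_2$, and in $\operatorname{span}\{u\}$ elsewhere.

*Step 3: distance.* Entry $0$ first becomes nonzero in $\mathcal V_1$. Entry $j\ge1$ first arises from entry $j-1$, in $\mathcal V_2$ for odd $j$ and in $\mathcal V_1$ for even $j$. Until then, entry $j-1$ can be created only in the opposite group, and it needs $D$ rounds to cross. So all entries with $j>T/D$ vanish, and $\|\Pi\zeta_k\|^2\le(1-q^2)(T/D+1)$. By (7) and (10),
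$$T\ge D\sqrt\kappa/16\ge n\sqrt\kappa/64.$$

*Step 4: bandwidth.* Let $S$ be the right shift of sequences and $S^*$ its adjoint. Let $u^{\mathrm{ev}}$ and $u^{\mathrm{od}}$ be the parts of $u$ on even and odd entries. Then
$$R_1u\in Su^{\mathrm{od}}+S^*u^{\mathrm{ev}}+E,\qquad R_2u=Su^{\mathrm{ev}}+S^*u^{\mathrm{od}}.\tag{11}$$

We build spaces $\{0\}=U_0\subset U_1\subset\dots\subset U_M$ by adding one vector at a time, skipping vectors already present. First we add a basis of $E$. Then, whenever a message $(s,u)$ crosses the edge $\{a,a+1\}$, we add $Su^{\mathrm{ev}}$ and $Su^{\mathrm{od}}$. At most two messages cross in each round, so $M\le m+4T$. Every $U_r$ is closed under taking even and odd parts.

We claim that $S^*U_r\subset U_{r-1}$ for all $r\ge1$, and that after each round the current space contains the $u$-components of all memories. Let $C$ be the span of the $u$-components of the messages that have crossed so far. The $u$-components of the memories lie in $E+C+R_1C$ to the left of the edge, and in $C+R_2C$ to the right. By induction, each new crossing vector $u$ is already in the current space. Hence so are $u^{\mathrm{ev}}$, $u^{\mathrm{od}}$ and their images under $S^*$. The first claim now follows from $S^*S=I$, and the second from (11).

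Let $o_r\in U_r$ be a unit vector orthogonal to $U_{r-1}$. For $l\ge1$ we have $(S^*)^lo_r\in U_{r-1}$, so the vectors $S^lo_r$, $l\ge0$, are orthonormal. Put $y=\sum_jq^j(o_r)_j\in\mathbb R^m$ and $\hat y=(q^jy)_{j\ge0}$. Then $\langle S^lo_r,\hat y\rangle=q^l\|y\|^2$, and Bessel's inequality gives
$$\frac{\|y\|^4}{1-q^2}\le\|\hat y\|^2=\frac{\|y\|^2}{1-q^2}.$$
Thus $\|y\|\le1$, and $\sum_k\langle o_r,\zeta_k\rangle^2=(1-q^2)\|y\|^2\le1-q^2$. Summing over $r$ and using (10), we get
$$\frac{3m}4\le(1-q^2)(m+4T).$$
By (7), $T\ge m\sqrt\kappa/64$. $\square$

**Corollary 1.** *Fix $\kappa\ge1024$, $\chi\ge1$, and $\lambda_{\max},\Lambda$ with $\Lambda\lambda_{\max}\ge10^6\mu$. There is a network with this $\lambda_{\max}$ and condition number at most $\chi$ on which, in the worst case under Assumptions 1 and 2:*

* *$m$ levels in $[0,\Lambda]$ require $\Omega(T_1+mT_0)$ rounds at accuracy $\varepsilon\le c/m^2$;*
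* *all levels in $[0,\Lambda]$ require $\Omega(T_1+T_0/\sqrt\varepsilon)$ rounds at accuracy $\varepsilon\le c$.*

*Hence the round bounds of Theorems 2 and 3 are optimal up to logarithmic factors.*

*Proof.* Put $L_\Lambda=\Lambda\lambda_{\max}/801$, $L'=\min\{L,L_\Lambda\}$ and $\chi'=\min\{\chi,L_\Lambda/L'\}\ge1$. Take the longest chain with condition number at most $\chi'$, scaled to have the given $\lambda_{\max}$. It has $n=\Omega(\sqrt{\chi'})$ nodes.

Apply Theorem 4 with $L'\ge1024\mu$ in place of $L$. The levels are at most $801L'\chi'/\lambda_{\max}\le\Lambda$. Moreover, $\sqrt{L'/\mu}=\Omega(T_0)$ and $\sqrt{L'\chi'/\mu}=\Omega(T_1)$. This proves the first claim. The second follows with $m=\lfloor\sqrt{c/\varepsilon}\rfloor$. $\square$
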